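\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tp}{top}
\newcommand{\bd}{\partial}
\newcommand{\sm}{\setminus}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\title{DAG-decompositions of polynomial size\\ and polynomially bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed graph with $n$ vertices and DAG-width $k$ has a DAG-decomposition of
width $k$ with $n^{O(k)}$ nodes. Amiri, Kreutzer and Rabinovich proved that
decompositions of optimal width may need super-polynomially many nodes, and asked
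whether approximately optimal ones can be computed in fixed-parameter time.

We show that every such graph has a DAG-decomposition of width $k^{O(1)}$ with
$O(n^3)$ nodes, and that one can be computed in polynomial time. All constants are
absolute, although the degree of the polynomial in $k$ is large. The same bounds hold
when $k$ is the Kelly-width or the entanglement of the graph.
\end{abstract}

\section{Introduction}

Complexity measures for directed graphs usually have two descriptions. One is a
graph searching game, which is convenient for bounding the measure on given graphs.
Canavoi, Gr\"adel and Rabinovich~\cite{CGR} used such games to show that almost all of
Friedmann's counterexamples to strategy improvement have small directed pathwidth,
DAG-width, Kelly-width and entanglement. The other description is a decomposition, which
is what a dynamic programming algorithm works on. For treewidth, passing from the game
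to a decomposition of linear size costs nothing.

For DAG-width the situation is different. Berwanger, Dawar, Hunter, Kreutzer and
Obdr\v z\'alek~\cite{BDHKO} turn a monotone winning strategy for $k$ cops into a
decomposition with $n^{O(k)}$ nodes. Amiri, Kreutzer and Rabinovich~\cite{AKR} proved
that computing DAG-width is \textsc{Pspace}-complete, and that polynomial size cannot
be achieved with optimal width, or even within an additive constant of it. Kintali,
Kothari and Kumar~\cite{KKK} compute decompositions of polynomial size, but of width
$O(k\log^{3/2}n)$. Kaiser, Kreutzer, Rabinovich and Siebertz~\cite{KKRS} give a small
implicit encoding of a decomposition of width $O(k^2)$, but the encoded decomposition
may be large. Accordingly, fixed-parameter algorithms such as that of~\cite{BDK} take
the decomposition as part of their input.

In~\cite{AKR} it is asked whether a reasonable approximation of an optimal
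DAG-decomposition can be computed in fixed-parameter time. This requires, first of all,
that small decompositions of bounded width exist. The alternative suggested there, a
detour through Kelly-width~\cite{HK}, has recently been ruled out: Kelly-width is
unbounded on graphs of bounded DAG-width~\cite{Sep}. In this paper we answer the question.

\begin{theorem}\label{thm_main}
Every directed graph with $n$ vertices and DAG-width $k$ has a DAG-decomposition of
width $O(k^{31})$ with $O(n^3)$ nodes. A DAG-decomposition of width $k^{O(1)}$ with
$O(n^3)$ nodes can be computed in time $n^{O(1)}$. All constants are independent of
$k$ and~$n$.
\end{theorem}

We have not tried to optimise the exponents. Section~\ref{sec_other} extends the theorem
to the other measures of cyclicity considered in~\cite{CGR}.

Decompositions become large because many branches of a strategy share the same
downstream part of the graph and leave different cops there. Each resulting set of cops
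needs its own copy of the remaining strategy. Our construction proceeds in $k^{O(1)}$
stages, each of which shrinks the robber's strong component by a factor
$c=n^{1/k^{O(1)}}$. The main part of a stage uses only $O(kc)$ vertices for the cops, so
it has polynomially many positions. However, a component might be handed to the next
stage with $c^{k^{O(1)}}$ different sets of cops, and these numbers multiply. Most of
the work goes into reducing this number to $c^{3/2}$.

Several tools are adapted from earlier work. Our elimination forests are essentially the
strategies against a shy robber of~\cite{KKRS}. The uncrossing of decompositions follows
Robertson and Seymour~\cite{RS}. Lemma~\ref{lem_count} builds on Marx's important
separators~\cite{Marx}. The sweep in Proposition~\ref{prop_forget} resembles the pursuit
of several robbers by Puchala and Rabinovich~\cite{PR}. Section~\ref{sec_algorithm} uses
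a weak form of the cut covering of Kratsch and Wahlstr\"om~\cite{KW}.

\section{Decompositions and plans}

Graphs $G=(V,E)$ are finite and directed, and $k\ge1$ throughout. The \emph{guards} of
$S\subseteq V$ are the vertices outside $S$ with a predecessor in $S$. They form the set
$\bd S$, whose size is the \emph{order} of $S$. The order is submodular:
\begin{equation}\label{eq_sub}
|\bd(S\cup T)|+|\bd(S\cap T)|\le|\bd S|+|\bd T|.
\end{equation}
A set $S\subseteq R$ is \emph{closed in} $R$ if no edge leads from $S$ to $R\sm S$; then
$\bd S\subseteq\bd R$. We write $\Reach_R(X)$ for the set reachable from $X$ in $G[R]$.
If $R=\Reach_R(v)$, then $R$ is \emph{rooted} at $v$. All such $v$ form a strong component
$\head(R)$ of $G[R]$, and $R\sm\head(R)$ is closed in~$R$.

For $M\subseteq V$, an \emph{$M$-set} is a set all of whose guards lie in $M$. Unions,
intersections and closed subsets of $M$-sets are $M$-sets, and vertices of $M$ may be
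deleted from them. Consider the $M$-sets that contain one given set and avoid another.
By~\eqref{eq_sub}, those of minimum order are closed under union and intersection. The
smallest and the largest can be found by a flow computation.

We also use the following fact. If $\lambda$ is a monotone submodular function with
values in $\mathbb N$, then every set $X$ has a subset of size at most $\lambda(X)$ with
the same value. It is found by adding elements as long as the value increases.

\paragraph{DAG-decompositions.}
A \emph{DAG-decomposition}~\cite{BDHKO} is an acyclic graph with a bag
$X_d\subseteq V$ at each node~$d$. Let $X_{\succeq d}$ be the union of the bags reachable
from $d$. The requirements are that the bags cover $V$, that
$X_d\cap X_{d''}\subseteq X_{d'}$ whenever $d'$ is on a path from $d$ to $d''$, that
$\bd(X_{\succeq d'}\sm X_d)\subseteq X_d\cap X_{d'}$ for each edge $(d,d')$, and that
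$\bd X_{\succeq d}=\emptyset$ for each source $d$. The width is the largest size of a
bag, and the \emph{DAG-width} of $G$ is the least possible width.

\paragraph{Plans.}
A \emph{plan} is a family $\cP$ of vertex sets with $\emptyset\in\cP$, in which every
nonempty member $R$ comes with one of the following rules.
\begin{enumerate}
\item[(P1)] $R\sm\{w\}\in\cP$ for a vertex $w\in R$.
\item[(P2)] $R$ is a union of proper subsets that belong to $\cP$ and are closed in $R$.
\item[(P3)] A proper subset $B\in\cP$ is closed in $R$. We call $(R,B)$ an \emph{exit}
with \emph{upper part} $R\sm B$.
\end{enumerate}
The subsets named in the rule are the \emph{successors} of $R$. One may think of a robber
in $R$ and cops on $\bd R$; an exit postpones the search of its upper part. The
\emph{width} of $\cP$ is the largest order of a member. The plan is \emph{for $G$} if
$V\in\cP$, \emph{over $M$} if its members are $M$-sets, and \emph{complete} if it has no
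exits. A union of plans is a plan: a set with several rules may keep any of them.

\begin{lemma}\label{lem_plans}
A graph of DAG-width at most $k$ has a complete plan of width at most $k$. A complete
plan $\cP$ for $G$ of width $K$ yields a DAG-decomposition of width at most $K+1$ with
at most $|\cP|$ nodes.
\end{lemma}
\begin{proof}
Given a decomposition, let $R_d=X_{\succeq d}\sm X_d$. This is the union of the closed
subsets $X_{\succeq d'}\sm X_d$ over the edges $(d,d')$. Deleting the vertices of $X_{d'}$
one by one from such a subset leads to $R_{d'}$, through sets with guards in $X_{d'}$.
The set $V$ is treated in the same way using the sources.

Conversely, take the members reachable from $V$ as nodes, with edges to their successors.
Give $R$ the bag $\bd R\cup\{w\}$ in case (P1), and $\bd R$ otherwise. By induction,
$X_{\succeq R}=R\cup\bd R$. For a successor $R'$, the bag of $R$ avoids $R'$ and contains
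$\bd R'$, so $X_{\succeq R'}\sm X_R=R'$. Finally, if $R'$ is any proper descendant of
$R$, then $X_R\cap X_{\succeq R'}\subseteq\bd R'\subseteq X_{R'}$.
\end{proof}

We use three operations on plans. First, unions in (P2) can be made binary by inserting
partial unions. Second, an exit can be \emph{split} into a chain of exits by removing the
strong components of its upper part in topological order. Neither creates new guards.

Third, let $(R,B)$ be an exit with upper part $Q\subseteq U$. We can \emph{substitute} a
plan for $G[U]$ into it, replacing each member $S$ of that plan by $(S\cap Q)\cup B$.
Rules are preserved, except that some steps become trivial and are skipped. Every guard
of the new set is a guard of $R$ or a guard of $S$ in $G[U]$. Thus widths add, and the new
upper parts are the old ones intersected with $Q$.

\begin{lemma}\label{lem_normal}
Let $\cP$ be a plan for $G$ over $M$ of width at most $K$. There is another such plan with
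at most $2|V|(|M|+1)^K+2$ members, whose exits have the form $(Y,Y\sm\head(Y))$, where
$Y$ is a rooted closed subset of $R$ with $\head(Y)\subseteq R\sm B$ for some exit
$(R,B)$ of $\cP$.
\end{lemma}
\begin{proof}
Consider the rooted closed subsets $Y$ of members of $\cP$. Each is determined by a root
and its guards. Let $R$ be a minimal member in which $Y$ is closed. A closed subset of $R$
that meets $\head(Y)$ contains $Y$. Hence either $R$ has rule (P1) with $w\in Y$, or it is
an exit whose upper part contains $\head(Y)$. Give $Y$ the successor $Y\sm\{w\}$ or
$Y\sm\head(Y)$, respectively. These successors, and $V$, are closed subsets of members of
$\cP$. Those that are neither empty nor rooted are unions of their rooted closed subsets,
and get rule (P2).
\end{proof}

Given an efficient test for which sets $Y$ are permitted as exits, a plan of this form can
be found, if one exists, in time polynomial in $|V|(|M|+1)^K$. One goes through the rooted
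$M$-sets of order at most $K$ by increasing size and tries all possible rules.

\section{Elimination forests and rigid sets}

\paragraph{Elimination forests.}
The roots of an \emph{elimination forest} are the strong components of $G$. Each node $C$
has a chosen vertex $\tp(C)\in C$, and its children are the strong components of
$G[C\sm\{\tp(C)\}]$. Thus there are $|V|$ nodes, and $C$ is a strong component of $G$
without the tops of its proper ancestors. Among the sets that contain $C$ and avoid these
tops, let $Z(C)$ be the smallest one of minimum order. The \emph{width} of the forest is
the largest order of a set $Z(C)$.

\begin{lemma}\label{lem_forest}
\begin{enumerate}
\item[(a)] A complete plan for $G$ of width $k$ yields an elimination forest of width at
most~$k$.
\item[(b)] A forest of width $k$ yields, in polynomial time, one of width at most $k$ for
any induced subgraph.
\item[(c)] $Z(C)$ is rooted with head $C$, and $Z(C')\subseteq Z(C)\sm\{\tp(C)\}$ for nodes
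$C'\subsetneq C$.
\item[(d)] Let $C\supsetneq C'\supseteq C''$ be nodes. If $Z(C'')$ meets $C\sm C'$, then it
has a guard in $C\sm C'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a node $C$ we maintain a member $R$ that avoids the tops of its proper ancestors
and has $C$ as a strong component. For the roots, $R=V$. Pass to successors containing $C$
until a rule (P1) deletes a vertex $w\in C$. Put $\tp(C)=w$ and use $R\sm\{w\}$ for the
children.

(b) If $S$ is strongly connected, the smallest node $C\supseteq S$ has its top in $S$.
Choose it as the top of $S$. The restriction of $Z(C)$ to the subgraph witnesses the width.

(c) By minimality, $Z(C)=\Reach_{Z(C)}(C)$, and $C$ is a strong component of this set. The
union $Z(C)\cup Z(C')$ competes in the definition of $Z(C)$. By~\eqref{eq_sub}, the
intersection has order at most $|\bd Z(C')|$, so it equals $Z(C')$.

(d) Follow a path in $C$ from a vertex of $Z(C'')\cap(C\sm C')$ to $\tp(C)$, up to its first
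vertex outside $Z(C'')$. It cannot have entered $C'$, because $Z(C'')\subseteq Z(C')$ and
$C'$ is the head of $Z(C')$.
\end{proof}

When we work in $G[C]$ for a node $C$, we use the subtree at $C$ and the sets
$Z(C')\cap C$. They still have order at most $k$ and satisfy (c) and (d), since a path in
$Z(C)$ that ends in $C$ lies in $C$. Nothing else about them will be used.

A forest of width $k$ also provides at most $k+1$ vertices whose deletion leaves only strong
components of size at most $|V|/2$. If some node is larger than that, take a minimal such
node $C$ and delete $\bd Z(C)\cup\{\tp(C)\}$.

\paragraph{Skeletons.}
Let $G$ be strongly connected. A \emph{skeleton} is a set $\cK$ of nodes that contains the
root and, with any two disjoint nodes, their least common ancestor and its two children
containing them. The least skeleton containing $m\ge1$ given nodes has at most $4m$ nodes.

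The \emph{$\cK$-children} of $C\in\cK$ are the maximal members of $\cK$ properly contained
in $C$. If there are at least two, they are children of $C$ in the forest. The \emph{cell}
$D(C)$ is $C$ without its $\cK$-children. The cells partition $V$. We put
\[M(\cK)=\bigcup_{C\in\cK}\bigl(\bd Z(C)\cup\{\tp(C)\}\bigr).\]

\paragraph{Rigid sets.}
Fix $M$, and let $A\subseteq R$ be $M$-sets. We call $A$ \emph{rigid in} $R$ if every $M$-set
$U$ with $A\subseteq U\subseteq R$ satisfies $|\bd U|\ge|\bd A|$, with strict inequality if
$U$ meets $\bd A$. Closed subsets are rigid.

\begin{lemma}\label{lem_rigid}
Let $A$ be rigid in $R$ and let $S\subseteq R$ be an $M$-set. Then
$|\bd(S\cap A)|\le|\bd S|$, strictly if $S$ meets $\bd A$, and $S\cap A$ is rigid in $S$.
Every set that is rigid in $A$ is rigid in $R$.
\end{lemma}
\begin{proof}
The inequality follows from~\eqref{eq_sub} and the definition with $U=S\cup A$. Applying it
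to the sets between $S\cap A$ and $S$ gives the second claim, since a guard of $S\cap A$ in
$S$ is a guard of $A$. If $A'$ is rigid in $A$ and $A'\subseteq U\subseteq R$, then
$|\bd U|\ge|\bd(U\cap A)|\ge|\bd A'|$. A guard of $A'$ in $U$ lies in $\bd A$ or in $A$, and
makes the first or the second inequality strict.
\end{proof}

The next bound does not depend on the order of $R$. This will be essential.

\begin{lemma}\label{lem_count}
Let $v\in V$ and $|M'|\le\mu$. There is a list of at most
$\nu_0=(\mu+1)^{p(p+1)}(p+1)^p$ sets that contains every $M$-set $Y$ of order at most $p$
which is rooted at $v$ and rigid in some $M$-set $R$ with $\bd R\subseteq M'$. It can be
computed in time polynomial in $\nu_0$ and $|V|$.
\end{lemma}
\begin{proof}
For $y\in\bd Y$ and $T\subseteq\bd R$, let $\lambda_y(T)$ be the least order of an $M$-set
that contains $Y\cup\{y\}$ and avoids $T$, or $p+1$ if this is larger or undefined. The
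function $\lambda_y$ is monotone and, by~\eqref{eq_sub}, submodular. If $U$ avoids $\bd R$,
then $U\cap R$ is closed in $U$. So rigidity gives $\lambda_y(\bd R)>|\bd Y|$. Choose
$T_y\subseteq\bd R$ of size at most $p+1$ with the same value, and let $T$ be the union of
the $T_y$. There are at most $(\mu+1)^{p(p+1)}$ possibilities for $T$.

Every $M$-set $U$ that avoids $T$ and meets $\bd Y$ has $|\bd(U\cup Y)|>|\bd Y|$, and hence
\begin{equation}\label{eq_imp}
|\bd(U\cap Y)|<|\bd U|.
\end{equation}
We recover $Y$ from $T$, maintaining a set $S\subseteq Y$ rooted at $v$, initially $\{v\}$.
Let $U$ be the largest $M$-set of minimum order that contains $S$ and avoids $T$, and let
$U'=\Reach_U(v)$. Then $\bd U'=\bd U$ by minimality, and $U'\subseteq Y$ by~\eqref{eq_imp}.
If $U'\ne Y$, some guard $y$ of $U'$ lies in $Y$, and we continue with $S=U'\cup\{y\}$. As
$y\notin U$, the minimum order increases. It never exceeds $p$. So we choose at most $p$
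times among at most $p$ vertices.
\end{proof}

\section{Small decompositions}

\subsection{Cops on prescribed vertices}

Fix $M\subseteq V$ and a nonempty family $\cD$ of vertex sets. The \emph{$k$-derivable} sets
are defined inductively. The empty set is $k$-derivable, and so is every $M$-set of order at
most $k$ that is contained in $S_1\cup S_2\cup D$ for $k$-derivable $S_1,S_2$ and some
$D\in\cD$. The following proposition is related to the conversion of weakly monotone
strategies in~\cite{KKRS}, but it also controls where the cops are placed.

\begin{proposition}\label{prop_derive}
If $V$ is $k$-derivable, then $G$ has a plan over $M$ of width at most $30k^2$ in which every
upper part is contained in a member of $\cD$.
\end{proposition}
\begin{proof}
Call a set \emph{good} if it belongs to a plan with these properties, not necessarily for
$G$. Closed subsets of good sets are good: intersect the descendants with the subset.

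\emph{Exact unions.} Call an $M$-set $S$ of order at most $k$ \emph{constructible} if it is
empty, or $S=S_1\cup S_2\cup D$ where $S_1,S_2\subsetneq S$ are constructible and $D$ is
contained in a member of $\cD$.

Let $T$ be a union of two constructible sets and such a set $D$. Suppose that an $M$-set
$Z\subseteq T$ has order at most $k$, and that no $M$-set between $Z$ and $T$ has smaller
order. Then $Z$ is constructible. Indeed, \eqref{eq_sub} gives $|\bd(S\cap Z)|\le|\bd S|$ for
all $M$-sets $S\subseteq T$, so we can intersect the whole construction with $Z$ and skip
trivial steps. By induction, every derivable set lies in a constructible one: take a superset
of minimum order within the union that covers it. Thus $V$ is constructible.

\emph{The induction.} Put $b=8k$ and $a=2b$. Call $W\subseteq M$ \emph{sparse in} $T$ if
\[\delta(Z):=a|\bd Z|-|W\cap Z|\ge0\qquad\text{for all $M$-sets }Z\subseteq T.\]
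We show by induction on $|T|$ that $T\sm W$ is good if $T$ is constructible and $W$ is sparse
in $T$. The case $T=V$, $W=\emptyset$ proves the proposition. Assume $T\ne\emptyset$ and
$W\subseteq T$, so that $|W|\le ak$.

Call an $M$-set $Z\subsetneq T$ \emph{critical} if $\delta(Z)<b$. For an $M$-set $Z'$ between
$Z$ and $T$ we then have $a|\bd Z'|\ge|W\cap Z|>a|\bd Z|-b$, so $|\bd Z'|\ge|\bd Z|$. Hence
critical sets are constructible.

Any union of critical sets has order at most $2k$. Otherwise some $2k+1$ or fewer of them have
a union $U$ of order at least $2k+1$. As $\delta$ is nonnegative and submodular, this gives
$a(k+1)\le\delta(U)<(2k+1)b$, which is false.

Let $\cF$ range over families of critical sets that contain all critical subsets of their
members. A constructible set $L\subsetneq T$ is \emph{ready} for $\cF$ if all its critical
subsets are in $\cF$. We prove two statements about $B=\bigcup\cF$.
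\begin{enumerate}
\item[(A)] Let $L$ be ready, let $H\supseteq B$ have order at most $2k$, and let
$\bd H\subseteq X\subseteq M\sm H$ with $|X|\le b$. Then $P=((L\sm X)\cup B)\sm W$ is good.
\item[(B)] Let $L_1,\dots,L_j$ be ready, $j\ge1$, and let $D\in\cD$. Let
$R\subseteq(B\cup L_1\cup\dots\cup L_j\cup D)\sm W$. Suppose that $X\subseteq M\sm B$ has size
at most $b$ and contains $\bd B$, all sets $\bd L_i\sm B$, and $\bd R\sm W$. Then $R$ is good.
\end{enumerate}

For a given $\cF$, (A) implies (B). By (A) with $H=B$, the sets $((L_i\sm X)\cup B)\sm W$ are
good. They avoid $W\cup X$ and have their guards there, and so does $R\sm X$. Their union $U$
is therefore good, and $U\cap R$ is closed both in $U$ and in $R\sm X$. The rest of $R\sm X$
lies in $D$, so $R\sm X$ is good by (P3). Now add the vertices of $R\cap X$ by (P1).

We prove (A) by induction on $|\cF|$. Suppose that $B\subseteq L$. Then $P=L\sm(W\cup X)$.
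The critical subsets of $L$ avoid $X$, and the other $M$-subsets have $\delta\ge|X|$. So
$W\cup X$ is sparse in $L$, and the induction on $|T|$ applies.

Otherwise choose a maximal $Z\in\cF$ with $Z\not\subseteq L$. Let $\cF'=\cF\sm\{Z\}$ and
$B'=\bigcup\cF'$, and let $L_1,L_2$ be the proper subsets in the construction of $Z$. The sets
$L,L_1,L_2$ are ready for $\cF'$. Put $X_1=(\bd L\cup\bd B')\sm(L\cup B')$. Then $P\sm X_1$ is
the union of
\[P'=((L\sm X)\cup B')\sm W\qquad\text{and}\qquad
P''=((L\cap H)\cup B'\cup Z)\sm(W\cup X_1).\]
The set $P'$ is closed in $P\sm X_1$ by the choice of $X_1$. The set $P''$ is closed in it
because $P''=(P\sm X_1)\cap H$ and $\bd H\subseteq X$. Now $P'$ is good by (A) for $\cF'$. The
set $P''$ is good by (B) for $\cF'$, applied to $L,L_1,L_2$ and the at most $8k$ vertices of
\[(\bd H\cup\bd B'\cup\bd Z\cup\bd L\cup\bd L_1\cup\bd L_2)\sm B'.\]
All sets between $P\sm X_1$ and $P$ have their guards in
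$W\cup X\cup\bd L\cup\bd B\cup\bd B'$, which has size at most $16k^2+13k$. So $P$ is good.

Finally apply (B) to the family of all critical sets, with $R=T\sm W$, the sets $L_1,L_2$ from
the construction of $T$, and $X=(\bd T\cup\bd B\cup\bd L_1\cup\bd L_2)\sm B$.
\end{proof}

From now until Proposition~\ref{prop_stage}, $G$ is strongly connected and comes with an
elimination forest of width at most $k$.

\begin{corollary}\label{cor_cells}
For every skeleton $\cK$, the graph $G$ has a plan over $M(\cK)$ of width at most $120k^2$ in
which every upper part lies in a cell.
\end{corollary}
\begin{proof}
Let $M=M(\cK)$ and let $\cD$ consist of the cells. We show that $Z(C)$ is $(k+1)$-derivable for
all $C\in\cK$; for the root this set is $V$. Note that an $M$-set of order at most $k+1$ is
derivable if each of its strong components lies in a cell or in a derivable set: add the
components in reverse topological order.

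Treat the nodes in post-order, with siblings in reverse topological order. A strong component
of $Z(C)\sm C$ lies in a sibling $C'$ of $C$ or of an ancestor of $C$. By
Lemma~\ref{lem_forest}(c), it is reachable from $C$ within the parent of $C'$ without passing
the top of that parent. So $C'$ precedes $C$. If $C'$ contains a member of $\cK$, then
$C'\in\cK$ and $Z(C')$ is derivable. Otherwise $C'$ lies in a cell. Hence $Z(C)\sm C$ is
derivable.

If $C$ has at most one $\cK$-child, then $Z(C)$ is covered by $Z(C)\sm C$, the set $Z$ of that
child if there is one, and $D(C)$. Otherwise each child of $C$ is in $\cK$ or lies in $D(C)$.
Then $Z(C)\sm\{\tp(C)\}$ is derivable, and hence so is $Z(C)$.
\end{proof}

\subsection{Few candidates for the guards}

In Corollary~\ref{cor_cells}, any vertex of $M(\cK)$ may be a guard at an exit into a given
cell. We now reduce the number of candidates, first along a single branch of the forest.

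\begin{lemma}\label{lem_path}
Let $C_0\supsetneq\dots\supsetneq C_m$ be nodes, $C_{m+1}=\emptyset$, and
$P_s=C_s\sm C_{s+1}$. In polynomial time one can compute sets $L_0,\dots,L_m$ of size at most
$10k^3$ and a plan for $G[C_0]$ of width at most $5k^2$ with the following properties. Its
members form a chain. Each of their guards is the top of some $C_t$ or a guard of some
$Z(C_t)$. For every exit $(R,B)$ there is an $s$ such that $\bd R\subseteq L_s$, and $R\sm B$
lies both in $P_s$ and in a child of $C_s$.
\end{lemma}
\begin{proof}
We work in $G[C_0]$. Put $Z_t=Z(C_t)$, $Z_{m+1}=\emptyset$, and $F_s=Z_{s+1}\sm C_{s+1}$. The
set $F_s$ is closed in $Z_{s+1}$. Let
\[I_t=\{s<t: Z_t\cap P_s\ne\emptyset\},\qquad B_t=Z_t\cup\bigcup_{s\in I_t}F_s.\]
By Lemma~\ref{lem_forest}(d), $|I_t|\le k$, so $|\bd B_t|\le k(k+1)$. Since
$I_{t+1}\subseteq I_t\cup\{t\}$, the sets $B_t$ decrease from $C_0$ to $\emptyset$. For $s<t$
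we have
\begin{equation}\label{eq_ring}
B_t\cap P_s=Z_{s'+1}\cap P_s\subseteq F_s,
\end{equation}
where $s'$ is the least element of $I_t$ with $s'\ge s$. If there is no such element,
$B_t\cap P_s$ is empty.

To pass from $B_t$ to $B_{t+1}$, delete the vertices of $\bd B_{t+1}\cup\{\tp(C_t)\}$, take an
exit to $B_{t+1}$, and split it. All guards lie in
$X_t=\bd B_t\cup\bd B_{t+1}\cup\{\tp(C_t)\}$, which has size at most $5k^2$. The set $F_s$
avoids $\tp(C_s)$ and has no edge into $C_{s+1}$. So by~\eqref{eq_ring}, each upper part lies
in one set $P_s\sm\{\tp(C_s)\}$. Being strongly connected, it lies in a child of $C_s$.

Fix $s$. If the set in~\eqref{eq_ring} is nonempty, then $s\in I_{s'+1}$, so $s'<e$ for the
largest $e$ with $s\in I_e$. If $t\le e$, then $s'=s\in I_e$. If $t>e$, then $s'\in I_e$ because
$Z_t\subseteq Z_e$. Thus $B_t\cap P_s$ takes at most $k$ values besides $P_s$ and $\emptyset$.
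Let $L_s$ be the union of $X_t$ over the at most $k+1$ steps at which it changes.
\end{proof}

Put $K_1=125k^2$ and $p=k+(2k+2)K_1$. In the next proposition the width grows with $r$, but the
bound $p$ does not.

\begin{proposition}\label{prop_lists}
Let $q\ge2$ and $r\ge1$ be integers, let $\cK$ be a skeleton with $|\cK|<q^r$, and put
$\mu=rq(19k^3)^r$. In polynomial time one can compute sets $M_C$ of size at most $\mu$, for
$C\in\cK$, with the following property. The graph $G$ has a plan over $M(\cK)$ of width at most
$rK_1$ in which every exit $(R,B)$ satisfies, for some $C\in\cK$,
\[R\sm B\subseteq D(C),\qquad \bd R\subseteq M_C,\qquad |\bd(R\cap Z(C))|\le p.\]
\end{proposition}
\begin{proof}
We describe one \emph{round}. Its input is a node $C\in\cK$ and a set $L$ of vertices, and it
takes place in $G[C]$. The weight of a node is the number of members of $\cK$ contained in it.
Select the minimal members of $\cK$ in $C$ that have more than $1/q$ of the weight of $C$. They
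are disjoint, so there are fewer than $q$. For each $v\in L\cap C$, also select the smallest
member of $\cK$ containing $v$. Choose a minimal member of $\cK$ inside each selected node, and
let $\cK'\subseteq\cK$ be the least skeleton of $G[C]$ containing the chosen nodes. Then
$|\cK'|\le4(q+|L|)$.

The \emph{spine} consists of the members of $\cK$ in $C$ that contain a member of $\cK'$. A
\emph{piece} is a $\cK$-child of a spine node that is not on the spine. Each piece avoids $L$
and has at most $1/q$ of the weight of $C$.

Apply Corollary~\ref{cor_cells} to $\cK'$. Into each exit to the $\cK'$-cell of a node $C_0$,
substitute a plan from Lemma~\ref{lem_path}. If $C_0$ has exactly one $\cK'$-child, use all
members of $\cK$ from $C_0$ down to that child. Otherwise use $C_0$ alone. The result has width
at most $K_1$.

Each upper part now lies in a child of a spine node $C_s$ and avoids the spine nodes below
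$C_s$. If $C_s$ has just one $\cK$-child, that child is on the spine. If it has several, they
are children in the forest. Hence the upper part lies in a piece or in the $\cK$-cell $D(C_s)$.
To this piece or cell assign the set $L'=M(\cK')\cup L_s$. It contains the guards of all exits
into the piece or cell, and
\[q+|L'|\le q+8k(q+|L|)+10k^3\le19k^3(q+|L|).\]

Start with a round for the root and $L=\emptyset$. For every piece, run a round with its
assigned set as input, and substitute the result into the exits to that piece. By the weights,
the recursion has at most $r$ levels.

A cell $D(C)$ determines the nodes $C^0\supsetneq\dots\supsetneq C^j\supseteq C$ whose rounds
lead to it, and the sets $L^0,\dots,L^j$ assigned by these rounds. Let $M_C$ be the union of
these sets. An exit $(R,B)$ into $D(C)$ satisfies $\bd R\subseteq W_0\cup\dots\cup W_j$, where
$W_i\subseteq L^i\cap C^i$ and $|W_i|\le K_1$.

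For $i\le j-2$, the piece $C^{i+2}$ avoids $L^i$. So if $Z(C)$ meets $W_i$, it has a guard in
$C^i\sm C^{i+2}$ by Lemma~\ref{lem_forest}(d). One guard serves at most two values of $i$.
Hence $Z(C)$ meets at most $2k+2$ of the sets $W_i$, and
$|\bd(R\cap Z(C))|\le k+|\bd R\cap Z(C)|\le p$.
\end{proof}

\subsection{Releasing guards}

Let $\cP$ be the plan of Proposition~\ref{prop_lists}, with binary unions. Put $M=M(\cK)$ and
$K=rK_1$. At an exit, only $p$ guards are really needed. We would like to place them and release
the others. The difficulty is that the robber may run to another part of the graph, where the
new guards would have to be remembered. We show that it suffices to remember the guards from a
single such attempt.

Let $(R,B)$ be an exit of $\cP$ into $D(C)$, and let $S$ be rigid in $R$. Define the \emph{core}
of $S$ at this exit as the largest $M$-set $A$ of minimum order with
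$S\cap Z(C)\subseteq A\subseteq S$. It is rigid in $S$, hence in $R$, and it contains $S\sm B$.
Lemma~\ref{lem_rigid} gives
\[|\bd A|\le|\bd(S\cap Z(C))|\le|\bd(R\cap Z(C))|\le p.\]
Every subset of $S\cap\bd A$ is called a \emph{batch}. An exit is \emph{allowed} if it has the
form $(A\sm X,A\cap B)$, where $A$ is a core at $(R,B)$ and $X$ is a batch disjoint from $B$.
The batch may come from any exit of $\cP$.

\begin{proposition}\label{prop_forget}
The graph $G$ has a plan over $M$ of width at most $2(p+1)K$ all of whose exits are allowed.
\end{proposition}
\begin{proof}
Call a set \emph{good} if it belongs to a plan with these properties, not necessarily for $G$.
We prove the following by induction on $|R|$, for $R\in\cP$.
\begin{enumerate}
\item[$(*)$] Every set $S$ that is rigid in $R$ is good. If $(R,B)$ is an exit and $X$ is a
batch disjoint from $B$, then $S\sm X$ is good as well.
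\end{enumerate}
The case $S=R=V$ proves the proposition. If $R$ has rule (P1) or (P2), intersect the rule with
$S$ and use Lemma~\ref{lem_rigid}. So let $(R,B)$ be an exit, let $A$ be the core of $S$, and put
$Y=S\cap\bd A$. Then $Y\subseteq B$.

\emph{Sweeps.} Let $R'\in\cP$ with $|R'|<|R|$. Call $U\subseteq R'$ \emph{safe in} $R'$ if
$(U\cup F)\cap S'$ is good for all $F$ closed in $R'$ and all $S'$ rigid in $R'$. By $(*)$, the
set $R'$ is safe in itself.

If $U$ has order at most $(p+1)K$ and is safe in a successor $R''$ of $R'$, then it is safe in
$R'$. To see this, let $H=(U\cup F)\cap S'$. It has order at most $(p+2)K$, and $H\cap R''$ is
good by safety in $R''$. In case (P1), these two sets differ in at most one vertex. Otherwise
$R''$ is closed in $R'$, and $H$ is the union of its closed subsets $H\cap R''$ and $F\cap S'$.
The latter is rigid in $R'$, and so it is good by $(*)$.

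Let $Y'\subseteq Y\cap R'$. A \emph{sweep} of $R'$ for $Y'$ is a decreasing chain of $M$-sets
from $R'$ to $\emptyset$, all safe in $R'$ and of order at most $(|Y'|+1)K$, in which each step
\begin{itemize}
\item deletes at most one vertex, or
\item passes to a closed subset and deletes no vertex of $Y'$.
\end{itemize}
We construct sweeps by induction on $|R'|$, the case $R'=\emptyset$ being trivial. If $R'$ has
rule (P1), or if $Y'$ lies in one successor, we put $R'$ in front of a sweep of that successor.
Two cases remain.

Suppose that $R'=R_1\cup R_2$ by (P2), and that neither part contains $Y'$. Take a sweep $(U_t)$
of $R_1$ for $Y'\sm R_2$. Use the sets $U_t\cup R_2$, followed by a sweep of $R_2$ for
$Y'\cap R_2$. The bound on the order holds because $|Y'\sm R_2|<|Y'|$. Since $R_2$ is closed in
$R'$, the steps have the required form. For the same reason the sets $U_t\cup R_2$ are safe:
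$R_2$ can be absorbed into $F$.

Suppose that $(R',B')$ is an exit. Delete the vertices of $Y'\sm B'$ one by one, pass to $B'$,
and continue with a sweep of $B'$ for $Y'\cap B'$. For $X'\subseteq Y'\sm B'$ we have
$((R'\sm X')\cup F)\cap S'=S'\sm(X'\sm F)$. This set is good by $(*)$, because $X'\sm F$ is a
batch. So the new sets are safe.

\emph{Two copies of one sweep.} Let $B_1\supseteq\dots\supseteq B_m$ be a sweep of $B$ for $Y$,
and put $B_0=R\sm X$. The step from $B_0$ to $B_1=B$ is of the second kind. For
$0\le i\le j\le m$ with $j\ge1$, define
\[P(i,j)=(A\cap B_i)\cup(S\cap B_j).\]
By Lemma~\ref{lem_rigid}, this set has order at most $|\bd B_i|+|\bd B_j|\le2(p+1)K$. As
$P(0,1)=S\sm X$, it suffices to show that all these sets are good. We use downward induction
on $i+j$.

The sets $P(j,j)=S\cap B_j$ and, for $i\ge1$, $P(i,m)=A\cap B_i$ are good by safety in $B$. The
set $P(0,m)=A\sm X$ equals the good set $A\cap B$ or has an allowed exit to it.

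Let $i<j<m$. If one of the steps from $B_i$ and from $B_j$ deletes at most one vertex, apply
(P1) with $P(i+1,j)$ or $P(i,j+1)$, unless the sets are equal. Otherwise both steps are of the
second kind, and we use
\[P(i,j)=P(i+1,j)\cup P(i,j+1).\]
The first part is $P(i,j)\cap B_{i+1}$, so it is closed in $P(i,j)$. An edge from the second
part to the rest of $P(i,j)$ would end in $(S\sm A)\cap(B_j\sm B_{j+1})$. It cannot start in
$B_{j+1}$, which is closed in $B_j$. It cannot start in $A$ either, since it would then end in
$Y$. So the second part is closed too, and $P(i,j)$ is good by (P2).
\end{proof}

\subsection{Counting the nodes}

We can now carry out one stage of the construction.

\begin{proposition}\label{prop_stage}
There is an integer $w=O(k^{15})$ such that the following holds for every real $c\ge2^w$. Let
$G$ be strongly connected with $N$ vertices, and given with an elimination forest of width at
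most $k$. Then $G$ has a plan of width at most $w$ with at most $Nc^w$ members, in which the
upper parts are strongly connected, have at most $N/c$ vertices each, and have total size at
most $c^{3/2}N$, summed over all exits. It can be computed in time polynomial in $Nc^w$.
\end{proposition}
\begin{proof}
Call a node \emph{large} if it has more than $N/c$ vertices. Let $\cK$ be the least skeleton
containing the minimal large nodes, so $|\cK|\le4c$. Put
\[r=4(k+1)p(p+1)=O(k^7),\qquad q=\lfloor(4c)^{1/r}\rfloor+1.\]
Apply Propositions~\ref{prop_lists} and~\ref{prop_forget}, and then Lemma~\ref{lem_normal}. We
obtain a plan of width $K'=2(p+1)rK_1=O(k^{12})$ with at most $2N(4c(k+1)+1)^{K'}+2$ members.

\emph{Batches.} Let $A$ be the core of $S$ at an exit into $D(C)$. For every $u\in A$, the set
$\Reach_A(u)$ is on the list of $\nu_0$ sets that Lemma~\ref{lem_count} gives for $u$ and $M_C$.

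The closed subset $\Reach_A(S\cap Z(C))$ of $A$ has the same guards as $A$, by minimality. So
every $y\in S\cap\bd A$ is reached from $Z(C)$ by a path through $A$. As $y\notin Z(C)$, either
$y\in\bd Z(C)$, or $y$ is a guard of $\Reach_A(x)$ for some $x\in A\cap\bd Z(C)$. Thus $C$ and
at most $k$ list entries determine a set of at most $k+p$ vertices that contains $S\cap\bd A$.
The number of batches is therefore at most $4c(\nu_0+1)^k2^{k+p}$.

\emph{Exits.} Let $v$ lie in the upper part of an exit $(Y,Y\sm\head(Y))$. Then
$Y=\Reach_{A\sm X}(v)$ for a batch $X$ and a core $A$ at an exit into the cell of $v$. So $Y$ is
determined by $X$ and $\Reach_A(v)$. Hence the number of exits with $v$ in their upper part is
at most
\[\nu=4c(\nu_0+1)^{k+1}2^{k+p}\le c\,q^{r/4}\,2^{O(k^{15})}\le c^{5/4}\,2^{O(k^{15})}.\]
For a suitable $w=O(k^{15})$, this is at most $c^{3/2}$.

This count also gives a computable list of at most $\nu$ candidates for each $v$. Permit $Y$ as
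an exit if its head lies in a cell and $Y$ is a candidate for every vertex of its head. The
search described after Lemma~\ref{lem_normal} then finds a plan with the same bounds.

\emph{From cells to small components.} Into each exit to a cell $D(C)$, substitute a plan from
Lemma~\ref{lem_path}. If $C$ has exactly one $\cK$-child, use all forest nodes from $C$ down to
that child. Otherwise use $C$ alone. Then split the new exits. Each new upper part lies in a
node that contains no member of $\cK$, and such a node is not large. An exit with upper part $Q$
has been replaced by a chain of at most $|Q|$ steps, whose upper parts are disjoint. So the
total size of the upper parts stays at most $\nu N$, at most $\nu N$ members are added, and the
width grows by at most $5k^2$.
\end{proof}

\begin{theorem}\label{thm_forest}
From an elimination forest of width at most $k$ of a graph with $n$ vertices, one can compute
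in polynomial time a DAG-decomposition of width $O(k^{31})$ with $O(n^3)$ nodes.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_plans}, it suffices to build a complete plan. Begin by splitting the exit
$(V,\emptyset)$. Lemma~\ref{lem_forest}(b) supplies forests for all subgraphs that occur.

Suppose that $\log_2n<2w^2$. In each upper part, delete at most $k+1$ vertices that halve the
strong components, take an exit, split it, and recurse. This gives a chain of width at most
$(k+1)(\log_2n+1)=O(k^{31})$.

Otherwise put $c=n^{1/(2w)}\ge2^w$, and substitute the plans of Proposition~\ref{prop_stage}
recursively, always with this $c$. The upper parts at depth $j$ have at most $n/c^j$ vertices
each, so $j\le2w$. The width is thus at most $(2w+1)w$. Their total size at depth $j$ is at most
$nc^{3j/2}$. Hence the number of members added is at most
\[c^w\sum_{j=0}^{2w}nc^{3j/2}\le2nc^{4w}=2n^3.\]
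As $c^w=\sqrt n$, every step takes polynomial time.
\end{proof}

Together with Lemmas~\ref{lem_plans} and~\ref{lem_forest}(a), this proves the first statement
of Theorem~\ref{thm_main}.

\subsection{Finding a forest}\label{sec_algorithm}

We need the approximation of directed balanced separators by Leighton and Rao~\cite{LR}, in its
vertex version; see also~\cite{KKK}. Suppose that deleting some $s$ vertices from a graph with
$N$ vertices leaves only strong components of size at most $N/2$. Then one can find, in
polynomial time, $O(s\log N)$ vertices whose deletion leaves only strong components of size at
most $\alpha N$, for an absolute constant $\alpha<1$. If $G$ has DAG-width at most $k$, the
hypothesis holds with $s=k+1$ in every induced subgraph.

\begin{theorem}\label{thm_find}
For a graph of DAG-width at most $k$, an elimination forest of width $O(k^9)$ can be computed in
time $n^{O(1)}$.
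\end{theorem}
\begin{proof}
If $\log_2n<k^4$, recursive separation gives a complete plan that is a chain of width
$O(k\log^2n)$, and Lemma~\ref{lem_forest}(a) applies. Otherwise put $c=n^{1/k^3}$.

Let $Q$ be strongly connected; we work in $G[Q]$. Repeatedly separating all components with more
than $|Q|/c$ vertices gives a set $M_0$ of size $O(ck\log^2n)$ whose deletion leaves no such
component. Since $k^4\le\log_2n$, we have $(|M_0|+2)^{k^3}=n^{O(1)}$.

For disjoint $A,T\subseteq M_0$, let $U(A,T)$ be the smallest set of minimum order that contains
$A$ and avoids $T$, and let $\lambda(A,T)$ be its order. By~\eqref{eq_sub}, $\lambda$ is monotone
and submodular in each argument. Let $M$ be the union of the sets $\bd U(A,T)$ with
$|A|\le k+1$, $|T|\le k$ and $\lambda(A,T)\le k$.

We claim that $U=U(A,M_0\sm A)$ is an $M$-set whenever its order is at most $k$. Choose
$T_0\subseteq M_0\sm A$ of size at most $k$ with $\lambda(A,T_0)=|\bd U|$. Then
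$U(A,T_0)\subseteq U$, and so the two sets are equal. Next choose $A_0\subseteq A$ of size at
most $k$ with $\lambda(A_0,T_0)=|\bd U|$. The sets $U(A_0\cup\{v\},T_0)$, for $v\in A$, lie in
$U$ and have minimum order for $(A_0,T_0)$. Their union has the same order and contains $A$, so
it equals $U$. This proves the claim.

Let $\cD$ consist of the sets with at most one vertex in $M_0$. Take a complete plan for $G[Q]$
of width at most $k$ with binary unions. By induction along its rules, $U(R\cap M_0,M_0\sm R)$ is
$k$-derivable for each member $R$. Hence $Q$ is $k$-derivable. By Proposition~\ref{prop_derive},
there is a plan over $M$ of width at most $30k^2$ with upper parts in $\cD$. The search after
Lemma~\ref{lem_normal} finds one in polynomial time, since $(|M|+1)^{30k^2}=n^{O(1)}$. Delete the
vertex of $M_0$, if any, from each upper part and split the exits. We get a plan $\cP(Q)$ of
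width at most $30k^2+1$ whose upper parts are strongly connected and have at most $|Q|/c$
vertices.

Recursive substitution of these plans defines a complete plan for $G$ of width at most
$(k^3+1)(30k^2+1)$. It may be large, but we need not construct it. In the proof of
Lemma~\ref{lem_forest}(a), when we reach an exit $(R,B)$, the current node either lies in $B$
or is the upper part. In the first case we pass directly to $B$. So $\cP(Q)$ is needed only when
$Q$ is one of the $n$ nodes of the forest.
\end{proof}

If $k$ is not known, we try $k=1,2,\dots$ and abandon an attempt when a separator is too large or
a search fails. Theorems~\ref{thm_find} and~\ref{thm_forest} now give the second statement of
Theorem~\ref{thm_main}.

\subsection{Other measures}\label{sec_other}

In the entanglement game~\cite{BG} with $k$ cops, a position $(X,v)$ consists of the set $X$ of
cops and the robber's vertex $v\notin X$. The cops move to a set $X'\subseteq X\cup\{v\}$ of size
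at most $k$, and the robber must follow an edge to a vertex outside $X'$. The entanglement is the
least $k$ for which the cops can force a finite play from every position $(\emptyset,v)$.

\begin{lemma}\label{lem_ent}
A graph of entanglement at most $k$ has DAG-width at most $30(k+1)^2+1$.
\end{lemma}
\begin{proof}
Let $M=V$ and let $\cD$ consist of the singletons. We show that $\Reach_{V\sm X}(v)$ is
$(k+1)$-derivable for every winning position $(X,v)$, by induction on the number of moves needed
to win. Let $X'$ be the cops' move and $X^+=X\cup\{v\}$. For each edge $(v,u)$ with
$u\notin X^+$, the set $\Reach_{V\sm X^+}(u)$ lies in the derivable set $\Reach_{V\sm X'}(u)$.
All unions of the former sets have their guards in $X^+$, so they are derivable. Adding $v$ to
the full union gives $\Reach_{V\sm X}(v)$.

Unions of sets $\Reach_V(v)$ have no guards, so $V$ is derivable. In the plan of
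Proposition~\ref{prop_derive}, every exit is now an instance of (P1). Apply
Lemma~\ref{lem_plans}.
\end{proof}

Table~\ref{table_results} collects the bounds for the other measures of cyclicity used
in~\cite{CGR}. With Theorem~\ref{thm_main}, they give our last result.

\begin{corollary}
There is one polynomial-time algorithm that, on every directed graph whose treewidth, directed
pathwidth, DAG-width, Kelly-width or entanglement is at most $k$, returns a DAG-decomposition of
width $k^{O(1)}$ with $O(n^3)$ nodes.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
Measure at most $k$ & DAG-width at most & Reference\\
\hline
treewidth & $k+1$ & \cite{BDHKO}\\
directed pathwidth & $k+1$ & \cite{BDHKO}\\
Kelly-width & $O(k^2)$ & \cite{KKRS}\\
entanglement & $30(k+1)^2+1$ & Lemma~\ref{lem_ent}
\end{tabular}
\caption{Bounds on DAG-width in terms of the other measures.}
\label{table_results}
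\end{table}

\begin{thebibliography}{99}

\bibitem{AKR} S.~Akhoondian Amiri, S.~Kreutzer and R.~Rabinovich.
DAG-width is PSPACE-complete. \emph{Theor. Comput. Sci.} 655, 2016. arXiv:1411.2438.

\bibitem{BDHKO} D.~Berwanger, A.~Dawar, P.~Hunter, S.~Kreutzer and J.~Obdr\v z\'alek.
The DAG-width of directed graphs. \emph{J. Combin. Theory Ser. B} 102(4):900--923, 2012.

\bibitem{BG} D.~Berwanger and E.~Gr\"adel.
Entanglement -- a measure for the complexity of directed graphs with applications to logic and
games. In \emph{LPAR 2004}, LNCS 3452, 209--223, 2005.

\bibitem{BDK} M.~Boja\'nczyk, C.~Dittmann and S.~Kreutzer.
Decomposition theorems and model-checking for the modal $\mu$-calculus. arXiv:1405.2234, 2014.

\bibitem{CGR} F.~Canavoi, E.~Gr\"adel and R.~Rabinovich.
The discrete strategy improvement algorithm for parity games and complexity measures for directed
graphs. In \emph{GandALF 2012}. arXiv:1210.2459.

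\bibitem{Sep} \emph{Digraphs of bounded DAG-width and arbitrarily large Kelly-width}.
Preprint, arXiv:2612.21226, 2026.

\bibitem{HK} P.~Hunter and S.~Kreutzer.
Digraph measures: Kelly decompositions, games, and orderings.
\emph{Theor. Comput. Sci.} 399, 2008.

\bibitem{KKRS} \L.~Kaiser, S.~Kreutzer, R.~Rabinovich and S.~Siebertz.
Directed width measures and monotonicity of directed graph searching. arXiv:1408.4745, 2014.

\bibitem{KKK} S.~Kintali, N.~Kothari and A.~Kumar.
Approximation algorithms for digraph width parameters.
\emph{Theor. Comput. Sci.} 562, 2015. arXiv:1107.4824.

\bibitem{KW} S.~Kratsch and M.~Wahlstr\"om.
Representative sets and irrelevant vertices: new tools for kernelization.
\emph{J. ACM} 67, 2020.

\bibitem{LR} T.~Leighton and S.~Rao.
Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms.
\emph{J. ACM} 46, 1999.

\bibitem{Marx} D.~Marx.
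Parameterized graph separation problems. \emph{Theor. Comput. Sci.} 351, 2006.

\bibitem{PR} B.~Puchala and R.~Rabinovich.
Parity games, imperfect information and structural complexity. arXiv:1703.00683, 2017.

\bibitem{RS} N.~Robertson and P.~D.~Seymour.
Graph minors. X. Obstructions to tree-decomposition.
\emph{J. Combin. Theory Ser. B} 52, 1991.

\end{thebibliography}

\end{document}
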